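# Compatibility, sparsity, and tractability: a dichotomy for conditional tables of bounded arity

Claude

*Autonomous unpublished manuscript*

## Abstract

Junction trees and coherence graphs use sparsity to simplify the check that conditional assessments have a joint model. We determine how far any such simplification can go. We work on finite spaces, with explicit tables whose rows are probabilities or finitely generated sets of probabilities, zeros allowed. Every pattern of conditioning splits canonically into *cells*. For a recursively enumerable class of patterns of bounded arity, and assuming FPT ≠ W[1], we prove that compatibility is decidable in polynomial time if and only if the cells have bounded treewidth. Hardness holds already for precise, strictly positive tables. Under the Exponential Time Hypothesis (ETH), the exponent of our algorithm is optimal up to a logarithmic factor on every such class of unbounded width. If only the conditioning sets are bounded, then under ETH adaptive width characterises fixed-parameter tractability. For weak compatibility of precise tables the same dichotomies hold with the superblocks of the coherence graph in place of the cells. Superblocks and junction trees thus mark the boundary of tractability for weak compatibility, but not for compatibility.

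*Keywords:* Compatibility; coherence; marginal problem; junction trees; coherence graphs; treewidth; parameterised complexity.

## 1. Introduction

### When is compatibility easy?

#### The compatibility problem

Take three tables $P(X_1|X_2)$, $P(X_2|X_3)$, $P(X_3|X_1)$. Do they come from a single joint model? Statisticians study this question as the compatibility of conditional distributions [2]. In de Finetti's tradition it is the question of coherence [8, 23, 24], and in artificial intelligence that of probabilistic satisfiability. It is NP-hard in general [5]. One therefore looks for help in the *pattern* of the assessments: which variables stand on which side of each conditioning bar.

For unconditional tables the classical tool is the running intersection property [4, 22]. For conditional ones, Miranda and Zaffalon [18] showed that junction trees still apply but do not exploit sparsity optimally. They proposed first to isolate the *superblocks* of the coherence graph [17], and then to build a junction tree on each. This leaves a basic question open: for which patterns can compatibility be checked efficiently, by any method?

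#### Earlier work

On the algorithmic side, linear programming over a tree decomposition solves probabilistic satisfiability at bounded treewidth [1, 10], and sequences of linear programs deal with zero probabilities [8, 23].

The lower bounds we know of answer different questions. Ganian, Gründel and Wietheger [10] prove parameterised hardness of probabilistic satisfiability in the worst case, with the reduction choosing the pattern. Emerson [9] studies two conditionals encoded by circuits. Superblocks form an optimal partition for weak coherence [17], but this is a statement about partitions and does not constrain other algorithms.

Lower bounds valid for *every* class of structures exist for constraint satisfaction [11, 14, 16] and for inference in graphical models [7]. Roughgarden and Kearns [19] relate the consistency of marginals to such inference by the ellipsoid method. That route rests on the convexity of the set of consistent marginals. Compatible conditional tables do not form a convex set, and for them large treewidth need not cause any difficulty.

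### Outline of the paper and main results

Section 2 sets up the problem. Section 3 splits a pattern into cells and derives an algorithm. Section 4 contains the main construction: strictly positive conditional tables can simulate every constraint satisfaction problem on the scopes of any cell. Section 5 draws the consequences, for finite spaces and explicit tables:

- On recursively enumerable classes of bounded arity, compatibility takes polynomial time exactly when the cells have bounded treewidth, assuming FPT ≠ W[1] (Theorem 7).
- When only the number of conditioning variables is bounded, it is fixed-parameter tractable exactly when the cells have bounded adaptive width, assuming ETH (Theorem 8). This covers the classical marginal problem at any arity.
- Under the same assumptions, weak compatibility of precise tables is governed by the superblocks instead (Theorem 9). So the weaker notion can be the harder one to check (Corollary 10).

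Section 6 concludes. Appendix A holds two remarks, and Appendix B the proofs.

## 2. Conditional assessments

### 2.1. Patterns and tables

Each variable $v$ takes values in a finite non-empty space $\mathcal X_v$, and $\mathcal X_S:=\prod_{v\in S}\mathcal X_v$.

**Definition 1 (Pattern).** A *template* $t$ is a pair $O_t|I_t$ of disjoint sets of variables with $O_t\ne\emptyset$, called its *outputs* and *inputs*. Its *scope* is $S_t:=O_t\cup I_t$. A *pattern* $T$ is a finite family of templates, with repetitions allowed. Its set of variables is $V(T)$, and its *arity* is $\max_t|S_t|$. Its *domain graph* joins two variables when they share a scope.

The spaces are part of the input, not of the pattern. We write $\operatorname{tw}(T)$ for the treewidth of the domain graph. The *adaptive width* $\operatorname{adw}(T)$ [15] is the least $c$ with the following property: for all weights $\omega\ge0$ on the variables with $\omega(S_t)\le1$ for every $t$, some tree decomposition of the domain graph has all its bags of weight at most $c$.

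**Definition 2 (Assessment).** A *row* is a pair $a=(t,x_{I_t})$, which we also regard as the event $X_{I_t}=x_{I_t}$. An *assessment* gives, for every row, a finite non-empty list $\mathcal M_a$ of rational mass functions on $\mathcal X_{O_t}$, written out in full. It defines $\underline P(f|a):=\min_{p\in\mathcal M_a}p(f)$ for real functions (*gambles*) $f$ on $\mathcal X_{O_t}$. It is *precise* if every list is a singleton, and *positive* if it is precise with no zero entry.

Throughout, $L$ is the length of the input, and $g$ is a computable function that may change between occurrences. A problem is *fixed-parameter tractable* if it can be solved in time $g(T)L^{O(1)}$.

### 2.2. Notions of consistency

A set $\mathcal D$ of gambles on $\mathcal X_{V(T)}$ is *coherent* if it is closed under positive linear combinations, contains the non-zero non-negative gambles, and does not contain $0$. It *induces* the conditional lower previsions $\sup\{c:\mathbb I_a(f-c)\in\mathcal D\}$.

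**Definition 3 (Compatibility).** An assessment is *compatible* if some coherent set induces it. It *avoids partial loss* if some coherent set induces lower previsions that dominate it.

These are Definitions 21 and 23 of [18]. By [18, Proposition 8], an assessment incurs partial loss exactly when there are a non-empty set $\mathcal A$ of rows and gambles $f_a$ such that

$$\underline P(f_a|a)>0\ \text{ for all }a\in\mathcal A,\qquad \sum_{a\in\mathcal A}\mathbb I_af_a\le0.\tag{1}$$

A mass function *charges* an event if it gives it positive probability.

**Definition 4 (Weak compatibility).** A *joint* of a precise assessment is a mass function on $\mathcal X_{V(T)}$ that has the assessed conditional on every row it charges. The assessment is *weakly compatible* if it has a joint.

This is the precise case of weak coherence [17]. More generally, a *witness* for a set $\mathcal A$ of rows is a mass function $P$ that charges some row of $\mathcal A$ and has $P(\cdot|a)\in\operatorname{conv}\mathcal M_a$ for every charged $a\in\mathcal A$. The next facts are essentially known [8, 23, 24].

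**Proposition 1.**

(a) *An assessment avoids partial loss if and only if every non-empty set of rows has a witness.*

(b) *It is compatible if and only if, for every row $a$ and every $p\in\mathcal M_a$, it avoids partial loss after $\mathcal M_a$ is replaced by $\{p\}$.*

(c) *For precise assessments, compatibility is equivalent to avoiding partial loss. It follows from having a strictly positive joint, and it implies weak compatibility.*

## 3. Splitting a pattern

### 3.1. Cells

**Definition 5 (Cells).** A non-empty proper subfamily $B$ of $T$ is *detachable* if every variable in $V(B)\cap V(T\setminus B)$ is an input of every template of $B$. A pattern is *irreducible* if it has no detachable subfamily. The *cells* of $T$ are obtained by splitting it into a detachable subfamily and its complement, and repeating on both parts until all parts are irreducible. We set
$$w(T):=\max\{\operatorname{tw}(B):B\text{ a cell of }T\}.$$

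For unconditional patterns, the cells are the connected components.

**Proposition 2.**

(a) *The cells do not depend on the order of the splits, and can be found in polynomial time.*

(b) *If $B$ is a cell and $u\notin B$, then $S_u\cap V(B)$ is contained in $I_u$ or in $\bigcap_{t\in B}I_t$.*

(c) *An assessment avoids partial loss, or is compatible, if and only if its restriction to each cell has the same property.*

### 3.2. Superblocks

The coherence graph has an arc from each input to its template, and from each template to each of its outputs. A *source of contradiction* is a variable that has two parents or lies on a directed cycle. The superblocks of [17, 18] are the connected groups formed by the templates that have a directed path to such a source.

**Definition 6 (Core).** Call a template *barren* if none of its outputs occurs in another template. The *core* $T^\circ$ is what remains after repeatedly deleting barren templates.

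**Proposition 3.** *The core is the union of the superblocks. A precise assessment is weakly compatible if and only if its restriction to the core is.*

**Example 1.** Let $F$ be a connected graph, with a variable $X_v$ for each vertex. For each edge $e=uv$, take the two templates
$$Y_e|\{X_u,X_v,Z_e\}\qquad\text{and}\qquad Z_e|\{X_u,X_v,Y_e\},$$
and call the resulting pattern $T_F$. Every template lies on a directed cycle. So $T_F$ is a single superblock, of treewidth at least that of $F$. But each pair is detachable and irreducible, so $w(T_F)=3$. ◊

### 3.3. The algorithm

We run the procedure of [23] on a junction tree of each cell.

**Theorem 4.** *Compatibility and avoiding partial loss can be decided in time $g(w)L^{O(w+1)}$, where $w=w(T)$. They can also be decided in time $g(T)L^{O(c+1)}$, where $c$ is the largest adaptive width of a cell. The same bounds hold for weak compatibility of precise assessments, with $w=\operatorname{tw}(T^\circ)$ and $c=\operatorname{adw}(T^\circ)$.*

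## 4. Simulating constraints with conditional tables

**Definition 7 (Constraint problem).** A *constraint problem* on a pattern $B$ consists of spaces $\mathcal X_v$ and relations $R_t\subseteq\mathcal X_{S_t}$ for $t\in B$, given as truth tables. A *solution* is an $x$ with $x_{S_t}\in R_t$ for every $t$.

A constraint problem makes no distinction between inputs and outputs. Our main technical result is that, inside a cell, this distinction does not help.

**Theorem 5.** *Let $B$ be a cell of $T$. Consider a constraint problem on $B$, and put*
$$N:=2+\max_{t\in T}|\mathcal X_{S_t\cap V(B)}|.$$
*The problem can be decided in time $g(T)N^{O(1)}$, with an absolute constant in the exponent, given an oracle for compatibility on $T$. Every query is a positive assessment that either has a strictly positive joint or is not even weakly compatible.*

Because of this gap, the theorem applies to every notion of compatibility that lies between those two conditions.

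The proof has two obstacles to overcome, and the pattern cannot be altered to remove either.

- *Precise tables seem to require knowledge of a solution.* We mix a hypothetical solution with partial ones. Inclusion–exclusion then cancels the solution from every table, leaving a small probability that a solution is present (Lemma 14).
- *A table cannot forbid values of its own inputs.* We let a template excuse a violated constraint by raising a charge, while a conservation law prevents any charge from being raised. We then make the tables consistent on all rows by adding layers of rapidly decreasing weight. Irreducibility is what allows these layers to be ordered (Lemmas 11 and 15).

Several ingredients are borrowed. Conservation constraints go back to Tseitin [21], and were used for marginals in [3]. The layers are a finite version of zero layers [8]. The inclusion–exclusion coefficients are familiar from signed solutions of the marginal problem [13]. Lemma 12 adapts decomposition by clique separators [20].

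**Theorem 6.** *Let $B=T^\circ$, and define $N$ as in Theorem 5. A constraint problem on $B$ can be decided in time $g(T)N^{O(1)}$, given an oracle for weak compatibility of precise assessments on $T$.*

## 5. The boundary of tractability

ETH states that, for some $\beta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\beta n})$.

**Theorem 7.** *Let $\mathfrak T$ be a recursively enumerable class of patterns of bounded arity. If FPT ≠ W[1], the following are equivalent:*

(a) *compatibility on $\mathfrak T$ is decidable in polynomial time;*

(b) *compatibility of positive assessments on $\mathfrak T$ is fixed-parameter tractable;*

(c) *$w(T)$ is bounded on $\mathfrak T$.*

*If (c) fails and ETH holds, then no algorithm decides compatibility of positive assessments on $\mathfrak T$ in time $g(T)L^{o(w/\log w)}$, where $w=w(T)$. The same statements hold for avoiding partial loss.*

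**Theorem 8.** *Let $\mathfrak T$ be a class of patterns whose templates have a bounded number of inputs and any number of outputs. Under ETH, compatibility on $\mathfrak T$ is fixed-parameter tractable if and only if the cells have bounded adaptive width. The same holds for positive assessments, and for avoiding partial loss.*

**Theorem 9.** *Consider weak compatibility of precise assessments on a class $\mathfrak T$.*

(a) *Let $\mathfrak T$ be recursively enumerable and of bounded arity. If FPT ≠ W[1], then polynomial time, fixed-parameter tractability and boundedness of $\operatorname{tw}(T^\circ)$ are equivalent. Under ETH, if $w=\operatorname{tw}(T^\circ)$ is unbounded, then time $g(T)L^{o(w/\log w)}$ is impossible.*

(b) *Let the templates have a bounded number of inputs. Under ETH, the problem is fixed-parameter tractable if and only if $\operatorname{adw}(T^\circ)$ is bounded.*

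**Corollary 10.** *Assume FPT ≠ W[1]. On a recursively enumerable class of bounded arity, compatibility takes polynomial time whenever weak compatibility does. The converse fails for the patterns $T_F$ of Example 1, with $F$ ranging over the square grids.*

## 6. Conclusions

For explicit tables of bounded arity, and under the stated complexity assumptions, the pattern alone can make compatibility tractable in only one way: it splits into cells of bounded treewidth. Imprecision and zero probabilities do not move this boundary. The combination of superblocks and junction trees in [18] identifies the boundary for weak compatibility.

Three questions lie outside our results:

- The lower bounds let the spaces grow. We do not classify patterns over binary variables.
- The algorithm takes sets of probabilities given by their generators. It does not cover arbitrary sets of desirable gambles or infinite spaces.
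- We do not classify classes with unbounded conditioning sets (see Appendix A.1).

## Appendix A. Additional remarks

### A.1. Theorem 8 needs a restriction on the inputs

Add to any pattern $T$ the template $Y|V(T)$, where $Y$ is a new variable. It is detachable, so the other cells are unchanged. But its table is at least as large as the joint space, and the problem becomes polynomial in $L$.

### A.2. Imprecision on a junction tree

It is noted in [18, Section 4] that imprecise messages can grow exponentially, with reference to the hardness of inference in credal networks. This does not conflict with Theorem 4. That hardness involves independence assumptions, which are absent here, and our algorithm never computes the messages.

## Appendix B. Proofs

**Proof of Proposition 1.** (a) A witness for $\mathcal A$ gives positive expectation to the sum in (1), so (1) cannot hold.

Conversely, suppose $\mathcal A$ has no witness. As $P$ ranges over the mass functions supported on the union of the rows of $\mathcal A$, the vectors $(P(a,\cdot))_{a\in\mathcal A}$ form a compact convex set. It is disjoint from the closed cone $\prod_a\operatorname{cone}\mathcal M_a$. Strict separation gives gambles $f_a$ with $\underline P(f_a|a)\ge0$ and $\sum_a\mathbb I_af_a<0$ on that union. Adding a small positive constant to each $f_a$ yields (1).

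(b) Let $\mathcal D$ induce the assessment, and suppose the modified assessment satisfies (1). The terms for rows other than $a$ lie in $\mathcal D$. Hence $a\in\mathcal A$ and $-\mathbb I_af_a\in\mathcal D\cup\{0\}$. Then $\underline P(-f_a|a)\ge0$, which contradicts $p(f_a)>0$.

Conversely, for each $(a,p)$ take a coherent set whose induced lower previsions dominate the modified assessment. At $a$ it induces exactly $p$, because $p$ is linear. The intersection of these finitely many sets is coherent. It induces their pointwise minimum, which is the original assessment.

(c) The equivalence is (b). A strictly positive joint is a witness for every non-empty set of rows, and a witness for the set of all rows is a joint. □

**Proof of Proposition 2.** (a) If an irreducible $T'\subseteq T$ met both a detachable $B$ and its complement, then $T'\cap B$ would be detachable from $T'$. So irreducible subfamilies are never split, and the cells are the maximal ones.

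To find a detachable subfamily, start from $B=\{t\}$. Keep adding any template that shares with $B$ a variable outside $\bigcap_{s\in B}I_s$. Every detachable subfamily containing $t$ contains all the templates added, and the process stops at a detachable subfamily or at $T$. It suffices to try every $t$.

(b) Consider the split that separates $u$ from $B$. The first alternative holds if $u$ is on the detachable side, and the second if $B$ is.

(c) By Proposition 1(b) and induction, it suffices to treat partial loss for a single split. Necessity is clear. Suppose that $B$ is detachable, that both restrictions avoid partial loss, and that (1) holds. Write the sum as $f+f'$, where $f$ collects the terms from $B$.

The sum $f'$ has at least one term, so $f'(x)>0$ for some $x$. Let $C:=V(B)\cap V(T\setminus B)$. Every row of $B$ fixes the variables in $C$, so $\mathbb I_{x_C}f$ is a sub-sum of $f$. It is either empty or positive somewhere. Hence $f(x')\ge0$ for some $x'$ that agrees with $x$ on $C$. At the point equal to $x'$ on $V(B)$ and to $x$ elsewhere, $f+f'>0$, a contradiction. □

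**Proof of Proposition 3.** Every template of the core has an output that occurs in another template of the core. Following such outputs leads to a variable with two parents or to a cycle. Conversely, a template with a directed path to a source has an output that occurs in another such template. So none of these is ever deleted.

A joint for the remaining templates extends to a deleted barren one: fix any new inputs arbitrarily, and draw the outputs from its table. □

**Proof of Theorem 4.** By Propositions 1(b) and 2, it suffices to test partial loss on a cell, polynomially many times.

Start with $\mathcal A$ equal to the set of all rows. Look for a witness for $\mathcal A$, remove the rows it charges, and repeat. If some step fails, there is partial loss. If $\mathcal A$ becomes empty, then every non-empty set $\mathcal A'$ of rows has a witness, namely the one found at the first step that removes a row of $\mathcal A'$.

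Take a tree decomposition of the cell. Non-negative tables on its bags that agree on the separators are the marginals of a non-negative measure $P$ [22]. Every scope lies in a bag. So finding a witness is a linear program in these tables and in coefficients $\alpha_{a,p}\ge0$, with the further constraints
$$P(a,\cdot)=\sum_{p\in\mathcal M_a}\alpha_{a,p}\,p\quad(a\in\mathcal A),\qquad\sum_{a\in\mathcal A}P(a)=1.$$

A decomposition of width $w$ can be found in time $g(w)L^{O(1)}$ [6], and its bags have at most $L^{w+1}$ configurations. For the second bound, the weights $\log|\mathcal X_v|/\log L$ give each scope weight at most one. Hence some decomposition has at most $L^c$ configurations per bag, and exhaustive search finds one in time $g(T)L^{O(1)}$.

Weak compatibility asks for one witness for all the rows of the core, so a single such program decides it. □

From now on, $G$ is the domain graph. The *incidence graph* $\Gamma$ is the bipartite graph that joins each template $t$ to each $v\in S_t$. For a set $X$ of variables, $\Gamma-X$ retains all the templates.

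**Lemma 11.** *Let $T$ be irreducible.*

(a) *If $\emptyset\ne D\subsetneq T$, there is $s\notin D$ such that every template is joined to $D$ in $\Gamma-I_s$.*

(b) *Suppose $\bigcap_tI_t=\emptyset$. For every variable $v$ there is $s$ with $v\notin I_s$ such that all templates lie in one component of $\Gamma-I_s$. In particular, $\Gamma$ is connected.*

*Proof.* (a) For $s\notin D$, let $T_s\supseteq D$ be the set of templates joined to $D$ in $\Gamma-I_s$. Choose $s$ with $|T_s|$ largest, and suppose $T_s\ne T$.

Since $T\setminus T_s$ is not detachable, there are $s'\notin T_s$ and a variable $v\notin I_{s'}$ that occurs both in $T_s$ and outside it. A variable on a path from $D$ in $\Gamma-I_s$ occurs only in templates of $T_s$, so it is not in $I_{s'}$. Hence $T_s\subseteq T_{s'}$. The inclusion is strict because of $v$, a contradiction.

(b) Let $D$ consist of the templates that contain $v$. If $D=T$, take any $s$ with $v\notin I_s$. Otherwise take $s$ from (a). In both cases the members of $D$ are joined to each other through $v$. □

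Call a set of variables *local* if it is contained in a scope. A non-empty $A\subseteq V(T)$ is *admissible* if every component of $G-A$ has a local neighbourhood. It is an *atom* if, moreover, $G[A\setminus X]$ is connected or empty for every local $X$. The sets $S_t\cap A$ are the *traces* on $A$. The *projection* of a constraint problem on $A$ has the relations $R_t$ projected on these traces.

**Lemma 12.** *A constraint problem with tables of size at most $N$ can be decided in time $g(T)N^{O(1)}$, given an oracle for constraint problems on the traces of atoms, with the same spaces.*

*Proof.* Repeatedly delete a tuple of some $R_t$ if, for some atom $A$, it agrees with no solution of the projection on $A$. This takes $g(T)N^2$ calls and loses no solution. If a relation becomes empty, reject.

Otherwise we claim that, for every admissible $A$, every tuple of every $R_t$ agrees with a solution of the projection on $A$. Since $V(T)$ is admissible, the problem is then solvable.

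We use induction on $|A|$. The claim holds for atoms. If $A$ is not an atom, there is $X\subseteq S_u\cap A$ such that $G[A\setminus X]$ has components $A'_1,\dots,A'_m$ with $m\ge2$.

Each $A_i:=X\cup A'_i$ is admissible. Indeed, a component of $G-A_i$ that misses $A$ is a component of $G-A$. Suppose that one meeting $A$ had a neighbour in $A'_i$. Then some path from $A'_i$ to another $A'_j$ would have no inner vertex in $A$. Its ends would be adjacent, by admissibility of $A$, which is impossible. So the neighbourhood of that component lies in $X$.

Every trace on $A$ lies in some $A_i$. Given a tuple of $R_t$, take such an $i$ for $t$, and a solution on $A_i$ that agrees with the tuple. Its restriction to $X$ extends to a tuple of $R_u$. That tuple agrees with a solution on each other $A_j$. These solutions glue along $X$. □

Given a template $\rho$ and a set $W$ of variables, call a set $X$ of variables *blind* if $W\setminus X$ lies in the component of $\rho$ in $\Gamma-X$.

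**Lemma 13.** *Let $T$ be irreducible and $A$ an atom. Let $Q=S_{t_0}\cap A$ be an inclusion-maximal trace, and suppose $W:=A\setminus Q$ is non-empty. There is a template $\rho$ with $S_\rho\cap W=\emptyset$ such that $I_\rho$ is blind and every scope that meets $W$ is blind.*

*Proof.* Let $K$ be the component of $t_0$ in $\Gamma-Q$. We first show that $K$ contains no variable of $W$. Otherwise take a shortest path in $K$ from $t_0$ to some $v\in W$. It has inner variables, since $v\notin S_{t_0}$, and they all lie in one component of $G-A$. The neighbourhood of this component is local and contains $Q\cup\{v\}$. This contradicts the maximality of $Q$.

So the set $D$ of templates outside $K$ is non-empty. By Lemma 11(a), some template $\rho$ in $K$ is joined to $D$ in $\Gamma-I_\rho$. The joining path leaves $K$ through a variable of $Q$. Since $G[A\setminus I_\rho]$ is connected, $I_\rho$ is blind.

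If $S_u$ meets $W$, then $u\notin K$, so $S_u$ contains no variable of $K$. By maximality of $Q$, there is $v\in Q\setminus S_u$. Thus $\rho$ is joined to $t_0$, and then to $v$, in $\Gamma-S_u$. Since $G[A\setminus S_u]$ is connected, $S_u$ is blind. □

The next two lemmas use flows on a connected incidence graph. Let $q:=|V(T)|+|T|+1$. A *flow* $z$ assigns an element of $\mathbb Z_q$ to every edge of $\Gamma$. Its *charge* $\partial_uz$ at a node $u$ is the sum over the edges at $u$. A variable $v$ stores the vector $z_v$ of values on its own edges, so $\partial_tz$ is a function of $z_{S_t}$.

A vector of charges is attained exactly when its total on the variables equals its total on the templates. To see sufficiency, solve on a spanning tree from the leaves inwards. We shall use the following consequence.

> (F) If two attainable charge vectors differ only within one component of $\Gamma-X$, then the uniform distributions on the flows with these charges have the same marginal on $z_X$.

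Indeed, the difference is the charge of a flow supported in that component, and translation by this flow leaves $z_X$ unchanged.

**Lemma 14 (Hiding the solution).** *Let $\Gamma$ be connected and $\rho\in T$. Let $W$ be a non-local set disjoint from $S_\rho$, and let $I\subseteq S_\rho$ be blind. Let $T'$ consist of the templates whose scope is blind or disjoint from $W$.*

*Consider a constraint problem with relations $R_t\subseteq\mathcal X_{S_t\cap W}$, with tables of size at most $N$. In time $g(T)N^{O(1)}$ one can either find it unsolvable, or compute*

- *spaces $\mathcal Y_v$, of size at most $g(T)|\mathcal X_v|$ for $v\in W$ and at most $g(T)$ otherwise;*
- *relations $R'_t\subseteq\mathcal Y_{S_t}$ for $t\in T$, and mass functions $\mu_t$ supported in $R'_t$ for $t\in T'$;*
- *an event $E\subseteq\mathcal Y_{S_\rho}$ and a number $\eta\in(0,1]$,*

*such that:*

(a) *if the problem is solvable, the $\mu_t$ are marginals of a mass function on the solutions of $R'$;*

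(b) *every solution $y$ of $R'$ has $\mu_\rho(y_I)>0$ and $\mu_\rho(E|y_I)=\eta$;*

(c) *if some solution of $R'$ lies in $E$, the problem is solvable.*

*The number $\eta$ and the entries of the $\mu_t$ have a common denominator of at most $g(T)N$.*

*Proof.* A *partial solution* with domain $J\subseteq W$ is an assignment on $J$ that satisfies every $R_t$ with $S_t\cap W\subseteq J$. We write the symbol $*$ on $W\setminus J$.

For $v\in W$, let $\mathcal Y_v$ consist of the pairs $(x_v,z_v)$ with $x_v\in\mathcal X_v\cup\{*\}$, where $\partial_vz=1$ if $x_v=*$ and $\partial_vz=0$ otherwise. For $v\notin W$, let it consist of the vectors $z_v$ with $\partial_vz=0$. The relation $R'_t$ makes two demands:

- if there is no $*$ on $S_t\cap W$, then $R_t$ holds;
- if $t\ne\rho$, then $\partial_tz=0$.

A solution of $R'$ is thus a partial solution together with a flow whose charges are determined by its domain. The charge at $\rho$ is the number of stars. Put $E:=\{\partial_\rho z=0\}$. As $q>|W|$, (c) follows.

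Let $U^J$ be the uniform distribution on the flows with the charges determined by the domain $J$. For a partial solution $x$ with domain $J$, let $U_x$ be the law of $(x,z)$ when $z\sim U^J$. By (F), the marginal of $U_x$ on a blind set $X$ depends only on $x_{X\cap W}$, stars included.

Let $\mathcal K$ be the family of local subsets of $W$; it does not contain $W$. Let $\Delta$ be the set of partial solutions with domain in $\mathcal K$. If some $J\in\mathcal K$ carries no partial solution, the problem is unsolvable and we stop. Otherwise define
$$c_J:=\sum_{J'\in\mathcal K,\ J'\supseteq J}(-1)^{|J'\setminus J|}\qquad(J\in\mathcal K).$$
For $J_0\in\mathcal K$ and any function $\phi$ on the subsets of $J_0$,
$$\sum_{J\in\mathcal K}c_J\,\phi(J\cap J_0)=\sum_{J'\in\mathcal K}\sum_{J\subseteq J'}(-1)^{|J'\setminus J|}\phi(J\cap J_0)=\phi(J_0).\tag{2}$$
Indeed, the inner sum vanishes unless $J'\subseteq J_0$, and what remains is Möbius inversion. In particular, $\sum_Jc_J=1$.

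Let $\gamma:=\max_J|c_J|$ and $\eta:=1/(\gamma|\Delta|)$. For a solution $x$, put
$$\mu^x:=\eta\Big(\gamma\sum_{x'\in\Delta}U_{x'}+U_x-\sum_{J\in\mathcal K}c_JU_{x|J}\Big).\tag{3}$$
The restrictions $x|J$ are distinct members of $\Delta$. Hence $\mu^x$ is a mass function on the solutions of $R'$.

Its marginal on $S_t$, for $t\in T'$, does not depend on $x$:

- If $S_t$ is disjoint from $W$, the last two terms of (3) have the same marginal as $U^W-\sum_Jc_JU^J$.
- If $S_t$ is blind, the marginals of these two terms cancel, by (2) with $J_0=S_t\cap W$.

Define $\mu_t$ by the resulting expressions, which make sense whether or not a solution exists. They are mass functions supported in $R'_t$, because each $J\in\mathcal K$ carries a partial solution and $\gamma\ge|c_J|$. This proves (a).

The set $I$ is blind and disjoint from $W$. By (F), all the $U^J$ with $J\subseteq W$ have the same marginal $\pi$ on $I$. Also, $U^J(E)$ is $1$ for $J=W$ and $0$ otherwise. Therefore $\mu_\rho(y_I)=\pi(y_I)$ and $\mu_\rho(E,y_I)=\eta\,\pi(y_I)$. Every solution $y$ of $R'$ has $\pi(y_I)>0$, so (b) holds.

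Finally, $|\Delta|\le|\mathcal K|N$. If $\Gamma$ has $e$ edges, then $\gamma|\Delta|q^e$ is a common denominator. □

**Lemma 15 (Enforcing the relations).** *Let $T$ be irreducible with $\bigcap_tI_t=\emptyset$. Suppose Lemma 14 has produced its data with $T'=T$ and $I=I_\rho$. In time $g(T)N^{O(1)}$ one can compute a positive assessment on $T$, on spaces of size at most $g(T)|\mathcal Y_v|$, with the following properties. It has a strictly positive joint if the constraint problem is solvable. It is not weakly compatible otherwise.*

*Proof.* Let $k:=|T|$, and let $v_1,\dots,v_n$ be the variables. We introduce a second flow, again written $z$. The new space of $v$ is $\mathcal Y_v\times\mathcal Z_v$, where $\mathcal Z_v$ consists of the vectors $z_v$ with $\partial_vz=0$. Thus $\sum_t\partial_tz=0$ on the group $\mathcal Z:=\prod_v\mathcal Z_v$. Define the events
$$F_t:=\{\partial_tz=1\}\cup\{\partial_tz=0,\ y_{S_t}\in R'_t\},\qquad F:=\bigcap_tF_t.$$
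Since $q>k$, on $F$ all the charges vanish and $y$ solves $R'$.

*The layers.* Let $Z_0$ be uniform on the flows with all charges zero. For non-empty $D\subseteq T$, let $Z_D$ be uniform on the coset $\{z\in\mathcal Z:\partial_tz=1\text{ for all }t\notin D\}$.

Suppose every template is joined to $D$ in $\Gamma-X$. Then any $z\in\mathcal Z$ can be modified along paths avoiding $X$ so as to have prescribed charges outside $D$. The coset therefore projects onto $\mathcal Z_X$, and $Z_D$ has uniform marginal on $X$. In the same way, if all templates lie in one component of $\Gamma-X$, then $Z_0$ and every $Z_{\{s\}}$ have uniform marginal on $X$.

For each $v_i$, take $s_i$ from Lemma 11(b). Put $D_0:=\{s_n\}$. For $j=1,\dots,k-1$, take $t_j$ from Lemma 11(a) applied to $D_{j-1}$, and put $D_j:=D_{j-1}\cup\{t_j\}$.

Let $\mu_t^i$ be obtained from $\mu_t$ by replacing those of $y_{v_1},\dots,y_{v_i}$ that lie in $S_t$ by independent uniform values. Note that $\mu_t^n$ is uniform. Define mass functions on the scope of $t$ by
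$$\begin{aligned}
\lambda_{0,t}&:=\mu_t\otimes Z_0|_{S_t},\\
\lambda_{i,t}&:=\mu_t^i\otimes Z_{\{s_i\}}|_{S_t}&&(1\le i\le n),\\
\lambda_{n+j,t}&:=\mu_t^n\otimes Z_{D_j}|_{S_t}&&(1\le j\le k-1).
\end{aligned}$$
The last layer is uniform, because $D_{k-1}=T$.

*Claim: if $\lambda_{\ell,t}(F_t)<1$, then every row of $t$ charged by layer $\ell$ is charged by an earlier layer.* There are three cases.

- In layer $0$, $F_t$ has probability one.
- In layer $i$ with $1\le i\le n$, only $F_{s_i}$ can fail. Layers $i$ and $i-1$ have the same marginal on $I_{s_i}$: the variable $v_i$ is not in this set, and both flow marginals are uniform on it.
- In layer $n+j$, $F_t$ can fail only for $t\in D_j$. If $t=s_n$, then layer $n$ is uniform on $I_t$. If $t=t_{j'}$ with $j'\le j$, then layer $n+j'-1$ is uniform on $I_t$.

*The assessment.* Let $\sigma$ be the least positive entry of all the $\lambda_{\ell,t}$. Put $\delta:=\eta/(8k)$ and $\varepsilon:=\delta\sigma/2$. Let $\nu_t$ be the normalisation of $\sum_\ell\varepsilon^\ell\lambda_{\ell,t}$, and assess its conditionals given $I_t$. They are strictly positive. Both $1/\eta$ and $1/\sigma$ are at most $g(T)N^{O(1)}$, and there are $n+k$ layers. So all the numbers have at most $g(T)\log(2N)$ bits.

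If the problem is solvable, the $\mu_t$ are marginals of one mass function, by Lemma 14(a). The same then holds for each layer. Hence the $\nu_t$ are marginals of a strictly positive mass function.

Conversely, let $a$ be a row of $t$, and let $\ell$ be the first layer that charges it. The later layers have total weight at most $2\varepsilon^{\ell+1}\le\delta\varepsilon^\ell\lambda_{\ell,t}(a)$. Therefore
$$\nu_t(\cdot|a)\ge(1-\delta)\,\lambda_{\ell,t}(\cdot|a).\tag{4}$$
By the claim, $\nu_t(F_t|a)\ge1-\delta$ for every row. So any joint $P$ of the assessment has $P(F)\ge1-k\delta$.

At a point of $F$, the row of $\rho$ is charged by layer $0$, which gives $E$ conditional probability $\eta$. This follows from Lemma 14(b) and the vanishing of the charges. By (4),
$$P(E)\ge(1-k\delta)(1-\delta)\eta>\eta/8=k\delta.$$
Hence $E\cap F\ne\emptyset$, and the problem is solvable by Lemma 14(c). □

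**Proof of Theorem 5.** Let $C:=\bigcap_{t\in B}I_t$. We try each of the at most $N$ configurations of $C$. This leaves a constraint problem on the pattern $B^-$ obtained by deleting $C$ from all templates of $B$. That pattern is irreducible and has no common input.

By Lemma 12, it suffices to solve problems on an atom $A$ of $B^-$. Choose a maximal trace $Q$ and try each of its at most $N$ configurations. This leaves a problem on $W:=A\setminus Q$. If $W$ is local, solve it by enumeration. Otherwise Lemma 13 supplies a template $\rho$ for which Lemma 14 applies, with $T'=B^-$ and $I=I_\rho$. Lemma 15 then gives a positive assessment on $B^-$.

It remains to extend this assessment to $T$. Make all the other variables binary. Let the tables of $B$ ignore $C$, and make all tables outside $B$ uniform. By Proposition 2(b), templates outside $B$ have no output in $V(B^-)$. So a strictly positive joint on $B^-$ extends to $T$ by independent fair bits. Conversely, any joint on $T$ marginalises to a joint on $B^-$.

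Every table has at most $g(T)N$ entries, and the total number of queries is $g(T)N^{O(1)}$. □

**Proof of Theorem 6.** Templates outside the core receive uniform tables, and variables outside the core are made binary. By Proposition 3, we may work within the core. By Lemma 12, we may consider a problem on an atom $A$. We first give all variables outside $A$ a single value.

*Step 1.* We construct relations $R'_t$ and precise tables $p_t$ such that the problem is solvable if and only if the $p_t$ have a joint supported on the solutions of $R'$.

If no template has an output in $A$, take $R'=R$ and the trivial tables. Otherwise choose $\rho$ with an output in $A$, such that $Q:=S_\rho\cap A$ is inclusion-maximal among the traces of such templates. As before, we try every configuration of $Q$, and may assume that $W:=A\setminus Q$ is not local.

Apply Lemma 14 to the family of non-empty traces on $A$, whose incidence graph is connected. The set $I:=I_\rho\cap A$ is blind, because $\rho$ has an output in the connected set $A\setminus I$. If $t$ has an output in $A$ and its scope meets $W$, then its trace omits a variable of $Q$, by maximality. That trace is therefore blind as well.

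So $\mu_t$ is defined for every $t$ with an output in $A$. Let $p_t$ be its conditional, taken uniform on uncharged rows. The remaining tables are trivial. If the problem is solvable, Lemma 14(a) provides the required joint. Conversely, such a joint gives $E$ probability $\eta>0$ by (b), and then (c) applies.

*Step 2.* We now enforce $R'$. For every $t$ in the core, choose an output $o(t)$ and a different core template $t^+$ that contains it. Attach to the variable $o(t)$ a register $\xi_t\in\mathbb Z_q$, where $q>|T|$.

The new table of $t$ draws the old outputs from $p_t$, ignoring the registers in its inputs. It sets to zero every register carried by its outputs other than $\xi_t$. Finally it sets
$$\xi_t:=\mathbb I\{y_{S_t}\notin R'_t\}+\sum_{s:\,s^+=t}\xi_s.\tag{5}$$
All the registers in (5) are carried by variables of $S_t$.

A joint of the old tables supported on the solutions of $R'$ becomes a joint of the new ones when all registers are set to zero. Conversely, under a joint of the new tables, (5) holds almost surely for every $t$. Summing over $t$ shows that the number of violated relations is $0$ modulo $q$, and hence is $0$. Forgetting the registers gives a joint of the $p_t$ supported on the solutions of $R'$. □

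**Proof of Theorem 7.** Theorem 4 gives (c) ⇒ (a), and (a) ⇒ (b) is immediate.

For the rest we use two published results. Let $\mathcal H$ be a recursively enumerable class of hypergraphs with bounded edge size and unbounded treewidth, and consider constraint satisfaction on $\mathcal H$, with input length $\ell$.

- It is not fixed-parameter tractable unless FPT = W[1] [11].
- It cannot be solved in time $g(H)\,\ell^{o(\operatorname{tw}(H)/\log\operatorname{tw}(H))}$ unless ETH fails [14].

These are restated as Theorems 1.1 and 1.2 of [16].

Suppose (c) fails. Let $\mathcal H$ consist of the hypergraphs of scopes of the cells $B$ of patterns $T\in\mathfrak T$ with $\operatorname{tw}(B)=w(T)$. Given an instance on $H\in\mathcal H$, enumerate $\mathfrak T$ until a corresponding pair $(T,B)$ appears, and apply Theorem 5. Since the arity is bounded, $N=\ell^{O(1)}$. An algorithm as in (b) would thus contradict the first result, and one with exponent $o(w/\log w)$ would contradict the second.

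The queries are precise, so by Proposition 1(c) the argument also covers avoiding partial loss. □

**Proof of Theorem 8.** Sufficiency is Theorem 4.

For necessity we use the embedding theorem of Marx [16, Sections 5 and 6], together with the fact that submodular width is at least adaptive width. Suppose a family of hypergraphs has unbounded adaptive width, and let $\theta>0$. Then the family contains a hypergraph with the following property. For every graph with no isolated vertices and a sufficiently large number $m$ of edges, one can compute in polynomial time a map $\psi$ from its vertices to non-empty connected vertex sets of the hypergraph such that

- the images of adjacent vertices meet a common hyperedge;
- $\sum_x|\psi(x)\cap S|\le\theta m$ for every hyperedge $S$.

Apply this to the cells, obtaining a cell $B$ of some $T\in\mathfrak T$. Following [16], encode 3-colourability as a constraint problem on $B$. A variable $v$ ranges over the colourings of $\{x:v\in\psi(x)\}$. The relation $R_t$ requires the colourings held in $S_t$ to agree, and their union to be proper. Each table has at most $3^{\theta m}$ entries.

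If templates have at most $r$ inputs, Proposition 2(b) gives $N\le2+3^{(r+1)\theta m}$. By Theorem 5, a fixed-parameter algorithm for positive assessments would decide 3-colourability in time $2^{O(\theta m)}$ times a polynomial. The constant in the exponent does not depend on $\theta$. Since $\theta$ is arbitrary, this contradicts ETH [12]. □

**Proof of Theorem 9.** Repeat the last two proofs with the core in place of a cell, and with Theorem 6 in place of Theorem 5. To bound $N$ in part (b), note that $S_u\cap V(T^\circ)\subseteq I_u$ for every $u\notin T^\circ$. □

**Proof of Corollary 10.** A cell with at least two templates has no template that is barren within it, because such a template would be detachable. The cell therefore lies in the core. A cell with a single template has treewidth less than the arity. So $w(T)$ is bounded whenever $\operatorname{tw}(T^\circ)$ is, and Theorems 7 and 9 give the first statement. In Example 1, $w(T_F)=3$, while $\operatorname{tw}(T_F^\circ)\ge\operatorname{tw}(F)$ is unbounded on the grids. □
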